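Claude

*Autonomous unpublished manuscript*

Research Article

# Global Convergence and Sharp Evaluation Bounds for Nonlinear Complementarity Problems with $m$ Nonmonotone Variables

We study complementarity problems in $n$ variables whose last $n-m$ components are monotone in the last $n-m$ variables. The choice $m=n$ is allowed and imposes no monotonicity. We present a decomposition algorithm for which every accumulation point is a solution, provided that the mapping is continuous and the trial points are bounded. Karamardian's condition guarantees this boundedness. If, in addition, the Jacobian is locally Lipschitz and $m\ge2$, then residual $\varepsilon$ is reached after $O(\varepsilon^{-3(m-1)/2})$ evaluations of the first $m$ components and at most as many strongly monotone subproblems. The bound does not involve $n$, and no method, even a randomized one, has such a bound with a smaller exponent. For $m=n\ge2$ the optimal exponent is $(n-1)/2$, and a variant of the algorithm attains it while its whole sequence converges.

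## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Its solutions are the zeros of the natural residual

$$r(x)=\|\min\{x,F(x)\}\|, \tag{2}$$

where the minimum is componentwise and the norm is Euclidean.

Many methods minimize a merit function such as that of Fischer [1]. They find stationary points, which solve (1) under monotonicity, the $P_0$ property, or a similar condition [2]. Su, Lu, and Liu [3] proposed a trust region filter method, Algorithm A, intended to dispense with such conditions. Their Theorem 11 asserts that every accumulation point solves (1) if $F$ is $LC^1$ (its Jacobian is locally Lipschitz) and the iterates and trial points are bounded. The proof also uses a regularity property, their Definition 5, which does not follow from these hypotheses. Example 11 below shows that the assertion fails without it. A stronger theorem therefore needs a different algorithm.

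Simplicial methods [4, 5] and probability-one homotopies [6] do reach solutions without monotonicity, under boundary conditions. In the worst case this is expensive. After the work of Hirsch, Papadimitriou, and Vavasis [7], Chen and Deng [8] showed that an $\varepsilon$-fixed point of a Lipschitz map costs $\Theta(\varepsilon^{-(n-1)})$ evaluations. Chen and Teng [9] extended the lower bound to randomized methods. These are the closest earlier results, and in them every variable raises the exponent.

In our bounds only the $m$ variables outside a given monotone block do so. Under the boundedness assumption, or under Karamardian's condition [10], we prove the following.

* If $F$ is continuous, every accumulation point of our algorithm solves (1) (Theorem 8).
* If $F$ is $LC^1$ and $m\ge2$, then $O(\varepsilon^{-3(m-1)/2})$ evaluations of the nonmonotone block give $r\le\varepsilon$. If $F$ is only locally Lipschitz, the exponent is $2(m-1)$. The algorithm needs no smoothness constants (Theorem 8).
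* Both exponents are optimal among bounds that do not involve $n$, even if the monotone block is affine in its own variables and known in advance (Theorem 14).
* If $F$ is $LC^1$ and $m=n\ge2$, which is the setting of [3], a variant converges as a whole sequence and has the optimal exponent $(n-1)/2$ (Theorems 10 and 14).

Thus adjoining monotone variables to an $m$-dimensional $LC^1$ problem can triple the exponent, but can do no worse. Our hard instances have $n$ of order $m/\varepsilon$. We do not determine the best exponent for a fixed $n>m$, and we do not bound arithmetic work.

Several ingredients are known. Piecewise linear approximation and its second-order accuracy are classical [5], as are Tikhonov regularization [2] and bisection by topological degree [11, 12]. The count of evaluations on cutting planes follows [8]. Searching over a few hard variables while solving convex problems in the others is familiar from indefinite quadratic programming [13] and games of low rank [14, 15]. To our knowledge, the new points are the exponent $3(m-1)/2$, the lower bounds for $m<n$, and whole-sequence convergence at the optimal cost for the general NCP.

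Section 2 collects the tools. Section 3 states the algorithm and shows that it is well defined. Section 4 contains the convergence theorems, and Section 5 gives the counterexample and the lower bounds.

## 2. Preliminaries

### 2.1. Decomposition of the Mapping

Fix $1\le m\le n$. Write $x=(z,y)$ and $F=(G,W)$, where $z$ and $G$ have $m$ components. We assume that

$$(W(z,y)-W(z,y'))^T(y-y')\ge0\qquad\text{for all } z,y,y'\ge0. \tag{3}$$

No monotonicity is required of $G$, or of $W$ as a function of $z$. If $m=n$, then $y$ and $W$ are absent and (3) is void.

We use the following weak form of Karamardian's condition [10].

**(K)** There is $D>0$ such that, for every $x\ge0$ with $\|x\|>D$, some $a\ge0$ satisfies $\|a\|\le D$ and $(x-a)^TF(x)\ge0$.

It holds, for instance, for coercive problems and for all solvable pseudomonotone problems.

**Definition 1.** Let $1\le s\le2$. We say that $F$ is *of class $s$* on a convex set, with constants $M,L\ge1$, if on that set $F$ is $M$-Lipschitz and

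$$\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|^{s-1}.$$

For $s=1$ the second requirement is dropped and $L=M$. We say that $F$ is *locally of class $s$* if it is of class $s$ on every ball.

The $LC^1$ maps are those locally of class 2. If $\bar x=\sum_jt_jx^j$ is a convex combination, expansion about $\bar x$ (or the Lipschitz property when $s=1$) gives

$$\Big\|F(\bar x)-\sum_jt_jF(x^j)\Big\|\le L\max_{i,j}\|x^i-x^j\|^s. \tag{4}$$

For $R\ge4$ and $0<\varepsilon\le1$, put

$$Z_R=[0,R]^m,\qquad Y_R=\{y\ge0:\|y\|\le R\},\qquad X_R=Z_R\times Y_R,\qquad \lambda=\frac{8\varepsilon}{R}.$$

For a compact convex set $C$, let $\Pi_C$ be the projection onto $C$, and let

$$\operatorname{gap}_C(x,w)=\max_{u\in C}w^T(x-u).$$

**Definition 2.** A pair $(x,w)\in X_R\times R^n$ is an *$(\varepsilon,R)$-certificate* if

$$\|F(x)+\lambda x-w\|\le\varepsilon,\qquad \operatorname{gap}_{X_R}(x,w)\le\varepsilon^2. \tag{5}$$

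**Lemma 3.** *Let $(x,w)$ be an $(\varepsilon,R)$-certificate.*

(i) *If $\|x\|\le R/2$, then $r(x)\le6\varepsilon$.*

(ii) *If (K) holds and $R\ge4D$, then $\|x\|\le R/2$.*

*Proof.* (i) Let $p=\Pi_{X_R}(x-w)$. The projection inequality gives $\|x-p\|^2\le w^T(x-p)\le\varepsilon^2$. Hence $\|p\|<R$, so $X_R$ coincides with the orthant near $p$. Therefore $p$ is also the projection of $x-w$ onto the orthant, and $x-p=\min\{x,w\}$. It follows that

$$r(x)\le\varepsilon+\|F(x)-w\|\le2\varepsilon+\lambda R/2=6\varepsilon.$$

(ii) Suppose that $\|x\|>R/2$, and take $a$ from (K). Then $a\in X_R$, $\|a\|\le\|x\|/2$, and $\|x\|>2$. Thus

$$\frac\lambda2\|x\|^2\le(x-a)^T(F(x)+\lambda x)\le\varepsilon^2+\frac32\varepsilon\|x\|\le2\varepsilon\|x\|.$$

This gives $\|x\|\le4\varepsilon/\lambda=R/2$, a contradiction. $\square$

### 2.2. Bisection on a Grid

Let $N$ be a power of 2. Divide $Z_R$ into $N^m$ equal cubes, and triangulate them by Kuhn's rule [5]. Suppose that a vector $v(z)\in R^m$ can be requested at each grid vertex, and let $\tilde v$ be the piecewise linear interpolant. On a face of a grid cube, $\tilde v$ depends only on the vertices of that face.

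**Lemma 4** (cf. [8, 11]). *A point $\bar z\in Z_R$ with $\operatorname{gap}_{Z_R}(\bar z,\tilde v(\bar z))=0$ can be found with at most $4m(2N)^{m-1}$ requests if $m\ge2$, and at most $2+\log_2N$ requests if $m=1$. The requested vertices include those of the smallest simplex containing $\bar z$.*

*Proof.* We need a zero of the piecewise affine map $\Psi(z)=z-\Pi_{Z_R}(z-\tilde v(z))$. Request all boundary vertices, and stop if $\Psi$ has a zero on the boundary. Otherwise its Brouwer degree on $Z_R$ is 1. Indeed, moving the projection linearly to the centre of $Z_R$ creates no boundary zero.

Given a cube of nonzero degree with more than one cell, request the vertices on its $m$ midplanes. Stop if $\Psi$ has a zero on one of them. Otherwise, by additivity, one of the $2^m$ half-size cubes has nonzero degree, and we continue with it. A single cell of nonzero degree contains a zero, and all its vertices are known.

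The number of requests is at most

$$2m(N+1)^{m-1}+\sum_{0\le j<\log_2N}m(2^{-j}N+1)^{m-1},$$

which gives both bounds. Zeros and degrees of a known piecewise affine map are found by finite computations without further requests; see [12] for the degree. $\square$

A *discrete Brouwer function* is a map $g:\{1,\dots,N\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ such that $p+g(p)$ always lies in the grid, and $\|g(p)-g(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$. Here $N$ is any positive integer. Such a function always has a zero.

**Lemma 5** (see [9, Theorem 2.2]). *For each $m\ge2$ there is $c_m>0$ with the following property. For all large $N$, any randomized algorithm that finds a zero of every discrete Brouwer function makes, on some such function, at least $c_mN^{m-1}$ queries in expectation.*

## 3. A Decomposition Bisection Algorithm for NCPs

**Algorithm B**

*Step 1.* Set $k=0$, $\varepsilon_0=1$, $R=4$, and $N=1$.

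*Step 2.* Put $\lambda=8\varepsilon_k/R$ and $h=R/N$, and run the procedure of Lemma 4. When a vertex $z$ is first requested in this pass, compute and store $y(z)\in Y_R$ with

$$\operatorname{gap}_{Y_R}\big(y(z),\,W(z,y(z))+\lambda y(z)\big)\le\frac{\lambda h^2}{2}, \tag{6}$$

and return $v(z)=G(z,y(z))+\lambda z$. Write the resulting point as $\bar z=\sum_jt_jz^j$ in its smallest simplex. With $x^j=(z^j,y(z^j))$, set

$$\bar x=\sum_jt_jx^j,\qquad \bar w=\sum_jt_j\big(F(x^j)+\lambda x^j\big).$$

*Step 3.* If $(\bar x,\bar w)$ is not an $(\varepsilon_k,R)$-certificate, double $N$ and return to Step 2 (inner loop).

*Step 4.* If $\|\bar x\|>R/2$, double $R$ and return to Step 2.

*Step 5.* Set $x_k=\bar x$ and $\varepsilon_{k+1}=\varepsilon_k/2$, increase $k$ by one, and return to Step 2 (outer loop).

**Remark 6.** Subproblem (6) asks for an approximate solution of a strongly monotone variational inequality. For continuous $W$, the projection method of [16] supplies one in finitely many steps. There is no subproblem when $m=n$. Both tests in (5) are explicit, and the algorithm uses none of $s$, $M$, $L$, $D$.

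**Assumptions**

(A1) $F$ is continuous and satisfies (3).

(A2) The trial points $\bar x$ that reach Step 4 form a bounded set.

When $F$ is of class $s$ on $X_R$, define

$$N_*(\varepsilon,R)=\begin{cases}\sqrt m\,MR^2L^{1/s}\,\varepsilon^{-1-1/s},& m<n,\\ \sqrt m\,RL^{1/s}\,\varepsilon^{-1/s},& m=n.\end{cases} \tag{7}$$

**Lemma 7.** *Under (A1), every inner loop is finite. If $F$ is of class $s$ on $X_R$, the test in Step 3 is passed whenever $N\ge N_*(\varepsilon_k,R)$.*

*Proof.* Write $\varepsilon=\varepsilon_k$. The first $m$ components of $\bar w$ equal $\tilde v(\bar z)$, so they contribute nothing to the gap. If $m=n$, the points $x^j$ are within $\sqrt m\,h$ of each other, and the claims follow from uniform continuity and (4).

Let $m<n$, and put

$$\omega=\max\{\|W(z,y)-W(z',y)\|:\ z,z'\in Z_R,\ y\in Y_R,\ \|z-z'\|\le\sqrt m\,h\}.$$

Set $y^j=y(z^j)$, $b^j=W(x^j)+\lambda y^j$, $d_{ij}=\|y^i-y^j\|$, and $c_{ij}=(b^i-b^j)^T(y^i-y^j)$. By (3) and two applications of (6),

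$$-\frac{\omega^2}{4\lambda}\le\lambda d_{ij}^2-\omega d_{ij}\le c_{ij}\le\lambda h^2. \tag{8}$$

The last two inequalities give $d_{ij}\le\omega/\lambda+h$, so

$$\|x^i-x^j\|\le2\sqrt m\,h+\omega/\lambda. \tag{9}$$

Averaging points with different active sets destroys complementarity, and (8) also controls this loss. Let $\bar b=\sum_jt_jb^j$ and $\bar y=\sum_jt_jy^j$. For every $u\in Y_R$,

$$\bar b^T(\bar y-u)=\sum_jt_j(b^j)^T(y^j-u)-\frac12\sum_{i,j}t_it_jc_{ij}.$$

Hence, by (6) and (8),

$$\operatorname{gap}_{X_R}(\bar x,\bar w)\le\frac{\lambda h^2}{2}+\frac{\omega^2}{8\lambda}. \tag{10}$$

Within an inner loop $\lambda$ is fixed, and $\omega\to0$ as $h\to0$. So (9), (10), and uniform continuity give (5) for all small $h$.

Now let $F$ be of class $s$, so that $\omega\le\sqrt m\,Mh$. The inequality $N\ge N_*$ means

$$\sqrt m\,MRh\le\varepsilon(\varepsilon/L)^{1/s},$$

and the right side is at most $\varepsilon^{3/2}$. Since $\lambda\le2$, the right side of (9) is at most

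$$\frac{5\sqrt m\,Mh}{\lambda}\le\frac{\sqrt m\,MRh}{\varepsilon}\le(\varepsilon/L)^{1/s}.$$

By (4), the first inequality in (5) holds. The right side of (10) is at most $\varepsilon^3/R^2+\varepsilon^2/(64R)\le\varepsilon^2$, which gives the second. $\square$

## 4. Global Convergence Property

**Theorem 8.** *Suppose that (A1) holds, together with (A2) or (K).*

(i) *The radius $R$ reaches a final value $R_*$. Under (K) we have $R_*\le\max\{4,8D\}$, and (A2) holds.*

(ii) *Algorithm B generates an infinite bounded sequence with $r(x_k)\le6\cdot2^{-k}$. Every accumulation point solves (1).*

(iii) *Let $F$ be of class $s$ on $X_{R_*}$, let $m\ge2$, and let $0<\varepsilon<1$. Then an iterate with $r(x_k)\le\varepsilon$ is produced after at most*

$$C_m\big(MR_*^2L^{1/s}\big)^{m-1}\,\varepsilon^{-(1+1/s)(m-1)} \tag{11}$$

*evaluations of $G$ and at most as many subproblems (6), where $C_m$ depends only on $m$. If $m=n$, the bound improves to*

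$$C_n\big(R_*L^{1/s}\big)^{n-1}\,\varepsilon^{-(n-1)/s}. \tag{12}$$

*Proof.* (i) The radius is doubled only when $\|\bar x\|>R/2$. Under (A2) this happens finitely often. Under (K), Lemma 3(ii) shows that it happens only when $R<4D$, and all trial points then lie in $X_{R_*}$.

(ii) By (i) and Lemma 7, Step 5 is reached infinitely often. We have $\|x_k\|\le R_*/2$, and Lemma 3(i) gives the residual bound. The last assertion follows from the continuity of $r$.

(iii) Use the constants of $X_{R_*}$ in (7). The current value of $N_*$ is at least 1 and never decreases. By Lemma 7, $N$ is doubled only when $N<N_*$. Thus $N\le2N_*$ throughout.

By Lemma 4, one pass through Steps 2 and 3 uses at most $5m(2N)^{m-1}$ evaluations of $G$, and no more subproblems. The passes belonging to one pair $(\varepsilon_i,R)$ use distinct powers of 2 for $N$. Together they cost at most $10m(4N_*(\varepsilon_i,R))^{m-1}$.

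Summing the geometric series over $R=4,8,\dots,R_*$ and $i=0,\dots,k$, we find that $x_k$ costs at most

$$80m\big(4N_*(\varepsilon_k,R_*)\big)^{m-1}.$$

The first $k$ with $6\varepsilon_k\le\varepsilon$ has $\varepsilon_k\ge\varepsilon/12$. Substitution in (7) gives (11) and (12). $\square$

**Remark 9.** For $m=1$, the same argument gives $O(\log(1/\varepsilon))$ passes and $O(\log^2(1/\varepsilon))$ evaluations of $G$.

The bound (11) does not count evaluations of $W$ made inside (6). If $W$ is affine in $y$, however, one evaluation of $W$ and $\nabla_yW$ determines the whole subproblem. In that case (11), with $C_m$ doubled, bounds the total number of points at which $F$ or its derivatives are evaluated.

We next strengthen the conclusion for $m=n$ to convergence of the whole sequence. The idea is to stay on a cutting plane for as long as it may contain a solution. Exclusion tests on the boundary of a box are standard in degree computation [12]. The selection rule below is the leftmost-branch argument behind Kőnig's lemma, whose relation to Brouwer's theorem is studied in [17].

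The *children* of a cube $B$ are its $2^n$ half-size subcubes, and $\Sigma(B)$ is the union of their boundaries. Fix an order of the children, and order the dyadic cubes of each generation lexicographically.

**Algorithm C**

Fix $s\in[1,2]$ and an enumeration of the pairs $(R,\Lambda)$ of positive integers. Perform the following run for the first pair, and move to the next pair whenever a run is abandoned.

*Step 1.* Set $B=[-R,R]^n$, $A=\Sigma(B)$, and $j=1$.

*Step 2.* Let $F_j$ be the piecewise linear interpolant of $F$ on the grid of $[-R,R]^n$ with $2^j$ cells per side, evaluated only where needed. Put $H_j(x)=\min\{x,F_j(x)\}$ and $\eta_j=\Lambda2^{-js}$.

*Step 3.* Delete from $A$ all points with $\|H_j(x)\|>2\eta_j$. If $A\ne\emptyset$, go to Step 5.

*Step 4.* Abandon the run if $H_j$ has a zero on $\Sigma(B)$ or has degree zero on every child. Otherwise replace $B$ by a child of nonzero degree, set $A=\Sigma(B)$, and return to Step 3.

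*Step 5.* Choose $x\in A$ in the first cube of generation $j$ that meets $A$. If $r(x)>3\eta_j$, abandon the run. Otherwise take $x$ as the next iterate, increase $j$ by one, and return to Step 2.

**Theorem 10.** *Let $n\ge2$, and let $F$ be locally of class $s$. Suppose that (K) holds, or that the points at which Algorithm C evaluates $F$ are bounded. Then the whole sequence of iterates converges to a solution of (1).*

*For $0<\varepsilon<1$, an iterate with $r\le\varepsilon$ appears within $C\varepsilon^{-(n-1)/s}$ evaluations of $F$. Under (K), $C$ depends only on $n$, $s$, $D$, and the constant $L$ on $[-D-1,D+1]^n$.*

*Proof.* For fixed $j$, the loop between Steps 3 and 4 is finite. Indeed, each new cube contains a zero of the continuous map $H_j$, so Step 3 deletes nothing once that cube is small.

We claim that some run is never abandoned. Each run evaluates $F$ at the corners of $[-R,R]^n$, so the claim is clear if the evaluation points are bounded.

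Under (K), take $R=\lfloor D\rfloor+1$ and $\Lambda=\lceil L(2R\sqrt n)^s\rceil$. We show that this run, if reached, is not abandoned. Let $H(x)=\min\{x,F(x)\}$. By (4), $\|H_j-H\|\le\eta_j$, so the test in Step 5 is always passed. A point deleted at stage $i\le j$ satisfies $\|H(x)\|>\eta_i\ge\eta_j$. Hence, whenever Step 4 is reached,

$$\|H_j-H\|<\|H\|\quad\text{on }\Sigma(B).$$

So neither map vanishes there, and they have the same degree on each child.

By additivity, it remains to show that $H$ has nonzero degree on $B$. For every cube but the first, this holds by its selection. For the first cube, consider

$$w_t=tF(x)+(1-t)x,\qquad 0\le t<1.$$

A boundary zero of $\min\{x,w_t\}$ would satisfy $x\ge0$, $\|x\|>D$, and $(x-a)^Tw_t\le0$ for all $a\ge0$. This contradicts (K), since $(x-a)^Tx>0$ when $\|a\|\le D$. Thus $H$ has the degree of the identity, and the claim follows.

Consider the run that is never abandoned. If $B$ changes infinitely often, the iterates lie in nested cubes whose diameters tend to zero, so they converge. Otherwise the sets $A$ are eventually nested. For $j\ge i$, the iterate lies in the first cube of generation $i$ that meets $A$. This cube can only move forward in a finite ordered list, so it is eventually constant. Since $i$ is arbitrary, the iterates again converge. Their limit solves (1), because $r\le3\eta_j\to0$.

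At stage $j$ of any run, a cube of generation $i<j$ requires at most $3n(2^{j-i}+1)^{n-1}$ values of $F$. The cubes of generation at least $j$ used at that stage all lie in one grid cell. Hence stage $j$ costs $O(2^{j(n-1)})$ evaluations, with a constant depending only on $n$.

By the end of the first stage with $3\eta_j\le\varepsilon$, a run has either been abandoned or produced the required iterate. Up to then it has used $O((\Lambda/\varepsilon)^{(n-1)/s})$ evaluations. Summing over the finitely many runs gives the bound. Under (K), the enumeration does not pass the pair chosen above, which gives the stated dependence of $C$. $\square$

## 5. Two Examples

The first example shows why Algorithm A of [3] had to be replaced.

**Example 11.** Let $n=1$ and $F(x)=1+(x-4)^2$. The only solution is $0$, and (K) holds with $a=0$. Algorithm A works with

$$\Phi(x)=\sqrt{x^2+F(x)^2}-x-F(x),\qquad f=\Phi^2/2.$$

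Since $|\Phi(4)|<1<\min\{|\Phi(2)|,|\Phi(6)|\}$, the analytic function $f$ has a local minimizer $\hat x\in(2,6)$. It is an isolated critical point, and $f(\hat x)>0$.

Choose $0<\tau\le1/4$ so that $I=[\hat x-5\tau,\hat x+5\tau]$ lies in $(2,6)$, contains no other critical point, and satisfies $|\Phi|>4\tau|\Phi'|$ throughout. Take the initial radius $\Delta_0=\tau$ and an initial smoothing parameter at most 1. Take $x_0$ with $(x_0-\hat x)/\tau$ irrational, and so close to $\hat x$ that

$$\{x\in I:f(x)\le f(x_0)\}\subset[\hat x-\tau,\hat x+\tau].$$

The filter always contains an entry with constraint violation zero and merit value at most $f(x_0)$. Hence a trial point in $I$, whether accepted by the filter or by the ratio test, has $f\le f(x_0)$.

Suppose inductively that $|x_k-\hat x|\le\tau$, that $\Delta_k\le4\tau$, and that $x_k-x_0$ and $\Delta_k$ are rational multiples of $\tau$. The smoothing parameter, which is reset to the squared step length, stays at most 1, so smoothing is inactive on $I$. Since $x_k\ne\hat x$, the minimizer of $|\Phi(x_k)+\Phi'(x_k)d|$ over $|d|\le\Delta_k$ has $|d_k|=\Delta_k$, and $x_k+d_k\in I$. An accepted step therefore ends within $\tau$ of $\hat x$ and has length at most $2\tau$, so the doubled radius is at most $4\tau$. A rejected step halves the radius.

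The induction continues in both cases. Both hypotheses of [3, Theorem 11] hold, yet no accumulation point is a solution.

The second example is a family of worst cases. Its monotone block consists of weakly damped oscillators, which come into resonance one after another as $z_i$ increases. The zero of the block then travels a distance of order $1/\varepsilon$ inside a bounded set. Along this path we hide a discrete Brouwer function of mesh $\varepsilon^{1/s}$.

**Example 12.** Fix $m\ge2$, $s\in[1,2]$, and a small $\varepsilon>0$. Put

$$J=\lfloor1/(10\varepsilon)\rfloor,\qquad\delta=\varepsilon^{1/s},\qquad N=\lfloor(J-18)/\delta\rfloor.$$

Let $\theta$ be a nondecreasing $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.

*The monotone block.* Let $\iota=\sqrt{-1}$. For $1\le i\le m$ and $-2\le l\le3J+2$, introduce complex variables $u_{il}$ and set

$$V_{il}(z,u)=\Big(\frac1J+\iota\Big(z_i-\frac lJ\Big)\Big)u_{il}-\frac1J.$$

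Regard $u$ and $V$ as real vectors, and define

$$y=(y^+,y^-),\qquad u=y^+-y^-,\qquad W=(V,-V).$$

Then $n=m(12J+21)\le2m/\varepsilon$. The left side of (3) equals $\|u-u'\|^2/J$, so (3) holds. Also, $W$ is affine in $y$.

Write $u_i=(u_{il})_l$ and $\gamma_l(t)=1/(1+\iota(t-l))$. Then $V=0$ exactly when $u_i=\gamma(Jz_i)$ for all $i$, and

$$\|u_i-\gamma(Jz_i)\|\le J\|V(z,u)\|,\qquad \|\gamma(t)\|^2\le\sum_{l\in\mathbb Z}\frac1{1+(t-l)^2}\le1+\pi. \tag{13}$$

*Position along the path.* For a complex vector $v=(v_l)$ and $0\le j\le3J$, put

$$q_j(v)=\sum_{|l-j|\le4}|v_l|^2-\sum_{|l-j|>4}|v_l|^2,\qquad\beta_j=\theta(2q_j),\qquad S=\sum_j\beta_j.$$

If $|j-j'|\ge9$, then $q_j+q_{j'}\le0$. Consequently,

$$q_j(v)>0\ \text{ and }\ q_{j'}(v)>0\quad\Longrightarrow\quad|j-j'|\le8. \tag{14}$$

Where $S>0$, let $\sigma=S^{-1}\sum_jj\beta_j$. Define

$$\xi_i(y)=\frac{\sigma(u_i)-J-9}{\delta},\qquad\chi(y)=\prod_{i=1}^m\theta(2S(u_i)-1).$$

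*The nonmonotone block.* Consider the partition of unity

$$\phi_1(t)=1-\theta(t-1),\qquad \phi_p(t)=\theta(t-p+1)-\theta(t-p)\ \ (1<p<N),\qquad \phi_N(t)=\theta(t-N+1).$$

For a discrete Brouwer function $g$, let

$$\hat g(\xi)=\sum_pg(p)\prod_{i=1}^m\phi_{p_i}(\xi_i).$$

Call $p$ *active* at $\xi$ if its weight is positive. There are at most $2^m$ active points, and their values of $g$ determine $\hat g$ and all its derivatives at $\xi$. Active points are mutual neighbours, so no two of them carry opposite unit vectors. Together with the boundary property of $g$, this gives

$$\begin{gathered}\|\hat g(\xi)\|_1=1\ \text{ unless an active point is a zero of }g,\\ \hat g_i(\xi)\ge0\ \text{ if }\xi_i\le1,\qquad\hat g_i(\xi)\le0\ \text{ if }\xi_i\ge N.\end{gathered} \tag{15}$$

Finally, put

$$G_i(z,y)=\theta(z_i-2)-\theta(1-z_i)-2m\varepsilon\,\chi(y)\,\hat g_i(\xi(y)), \tag{16}$$

where the last term is zero if $\chi(y)=0$. The map $F_g=(G,W)$ is $C^\infty$, and $W$ does not depend on $g$.

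**Lemma 13.** *For all sufficiently small $\varepsilon$, the following statements hold.*

(i) *On each ball about the origin, $F_g$ is of class $s$ with constants depending only on $m$ and the radius.*

(ii) *$F_g$ satisfies (K) with $D=4\sqrt m$.*

(iii) *If $r(x)\le\varepsilon$, then $\xi(y)$ is defined, and some point active at $\xi(y)$ is a zero of $g$.*

*Proof.* (i) Let $C$ denote constants depending only on $m$ and the radius. The map $V$ consists of a constant, a bounded linear map of $u$, and the bilinear map $(\iota z_iu_i)_i$. So the first two derivatives of $W$ are bounded by $C$. The same holds for each $q_j$, whose Hessian has norm 2, and hence for each $\beta_j$.

By (14), at any point all but at most nine of the $\beta_j$ vanish together with all their derivatives. If $j_0$ is one of the remaining indices, then

$$\sigma=j_0+S^{-1}\sum_j(j-j_0)\beta_j,$$

and $|j-j_0|\le8$ in every contributing term. So the first two derivatives of $\chi$, and those of $\sigma$ on $\{S\ge1/2\}$, are bounded by $C$. So are $\hat g$ and its first two derivatives.

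The last term $T$ of (16) therefore satisfies $\|\nabla T\|\le C\varepsilon/\delta\le C$ and $\|\nabla^2T\|\le C\varepsilon/\delta^2$. Hence

$$\|\nabla T(x)-\nabla T(x')\|\le C\frac\varepsilon\delta\min\Big\{1,\frac{\|x-x'\|}{\delta}\Big\}\le C\frac{\varepsilon}{\delta^s}\|x-x'\|^{s-1}.$$

Since $\delta^s=\varepsilon$, this proves (i).

(ii) Given $x=(z,y)\ge0$, let $a_y$ consist of the positive and negative parts of the real vector $(\gamma(Jz_i))_i$. Let $(a_z)_i=\min\{z_i,3\}$ and $a=(a_z,a_y)$. By (13), $\|a\|^2\le(10+\pi)m\le16m$.

Since $W(z,a_y)=0$, (3) gives $(y-a_y)^TW(z,y)\ge0$. Also $(z-a_z)^TG(x)\ge0$, because $G_i\ge1-2m\varepsilon>0$ when $z_i\ge3$.

(iii) If $z_i\le0$ or $z_i\ge3$, then $|\min\{z_i,G_i\}|\ge1-2m\varepsilon>\varepsilon$. Hence $z\in(0,3)^m$.

For each real component $V_\alpha$ of $V$, one of $\min\{y_\alpha^+,V_\alpha\}$ and $\min\{y_\alpha^-,-V_\alpha\}$ is at most $-|V_\alpha|$. Thus $\|V\|\le\varepsilon$, and (13) gives

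$$\|u_i-\gamma(Jz_i)\|\le1/10.$$

Let $j$ be an integer nearest to $Jz_i$. Then

$$q_j(\gamma(Jz_i))\ge\frac45+\frac8{13}+\frac8{29}-2\sum_{l\ge5}\frac1{l(l-1)}>1.$$

Since $\|\gamma\|<2.1$, replacing $\gamma(Jz_i)$ by $u_i$ changes $q_j$ by at most $0.1\,(4.2+0.1)<1/2$. So $\beta_j(u_i)=1$. It follows that $\chi(y)=1$ and, by (14), that $|\sigma(u_i)-Jz_i|\le9$. In particular,

$$z_i\le1\ \Longrightarrow\ \xi_i\le1,\qquad z_i\ge2\ \Longrightarrow\ \xi_i\ge N. \tag{17}$$

Suppose that no active point is a zero of $g$. By (15), $|\hat g_i|\ge1/m$ for some $i$. If $\hat g_i>0$, then (15) and (17) give $z_i<2$, so $G_i\le-2\varepsilon$. If $\hat g_i<0$, they give $z_i>1$, so $\min\{z_i,G_i\}\ge2\varepsilon$. Both cases contradict $r(x)\le\varepsilon$. $\square$

**Theorem 14.** *Fix $m\ge2$ and $s\in[1,2]$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some family of $C^\infty$ problems has the following properties.*

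(i) *Its members have a common dimension $n\le2m/\varepsilon$ and a common block $W$, which is affine in $y$. They satisfy (3), and (K) with $D=4\sqrt m$. Their constants of class $s$ on each ball about the origin depend only on $m$ and the radius.*

(ii) *Any deterministic or randomized method that always returns a point with $r\le\varepsilon$ on this family makes, on some member, at least*

$$c\,\varepsilon^{-(1+1/s)(m-1)}$$

*evaluations of $G$ in expectation. This holds even if $W$ is known and each evaluation returns all derivatives of $G$.*

*There is also such a family with $n=m$, for which the lower bound is $c\,\varepsilon^{-(n-1)/s}$.*

*Proof.* Take the maps $F_g$ of Example 12. Part (i) follows from the construction and Lemma 13.

An evaluation of $G$ can be simulated by at most $2^m$ queries to $g$. By Lemma 13(iii), at most $2^m$ further queries turn the returned point into a zero of $g$. Lemma 5 therefore gives a lower bound of $2^{-m}c_mN^{m-1}-1$ evaluations. For small $\varepsilon$ we have $N\ge\varepsilon^{-1-1/s}/20$, which proves (ii).

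For $n=m$, omit $y$ and use (16) with $\chi=1$, $\xi_i=(z_i-1)/\delta$, and $N=\lfloor1/\delta\rfloor$. Then (17) is immediate. The parts of Lemma 13 that concern $G$, and the simulation above, apply unchanged. $\square$

On these families, the constants in (11), (12), and Theorem 10 are bounded in terms of $m$ and $s$ alone. So none of the three exponents can be lowered. For $LC^1$ maps they equal $3(m-1)/2$ in (11) and $(n-1)/2$ in the other two bounds.
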